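# The exact rate of ill-conditionedness of discrete Gabor phase retrieval for every decay rate and bandwidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alaifari and Wellershoff showed that exponential decay of the window makes discrete Gabor phase retrieval on $\mathbb C^L$ exponentially ill-conditioned. We determine the best possible exponent in their theorem, both for all signals and for signals whose spectrum lies in a band of relative width $\beta\in(0,1]$. For every family of windows decaying at rate $\lambda$, the stability constant for recovery from squared magnitudes is at least $L^{-C}e^{\gamma(\lambda,\beta)L}$, where $\gamma$ is an explicit series. For a slightly modulated one-sided exponential window, it is at most $L^{C}e^{\gamma(\lambda,\beta)L}$.**

**The formula for $\gamma$ changes at $\beta=1/2$. The same estimates show that, on analytic signals of even length and mean zero, the stability constant for the squared magnitudes of the discrete Cauchy wavelet transform with all scales is $(1.7916\ldots+o(1))^L$.**

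***Index Terms*—Phase retrieval, short-time Fourier transform, bandlimited signals, potential theory**

## I. Introduction and basic notions

*Phase retrieval* asks for a signal $\mathbf x\in\mathbb C^L$, up to a unimodular factor, given only the magnitudes of linear measurements. Its conditioning can deteriorate quickly with the dimension. Exponential lower bounds are known for sign retrieval on subspaces of the Paley–Wiener space [6] and for the continuous Gabor transform [1]. Polynomial lower bounds are known for locally supported measurements of signals that stay away from zero [9].

For the discrete Gabor transform, Alaifari and Wellershoff [2, Theorem 7] compare the two signals $\boldsymbol\delta_0\pm\boldsymbol\delta_{\lfloor L/2\rfloor}$. If the window decays like $e^{-\lambda\ell}$, their proof bounds the stability constant below by a multiple of $e^{\lambda L/2}$. They give no matching upper bound. Moreover, spikes occupy the whole spectrum, so the argument does not apply to the bandlimited signals studied in their companion paper [3]. The upper bounds in [3] concern islands on which the signal exceeds a threshold. Like the continuous estimates in [8], [11], they depend on the signal.

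We determine the best exponent for all decay rates $\lambda>0$ and all relative bandwidths $\beta\in(0,1]$. It is

$$
\gamma(\lambda,\beta):=\begin{cases}\displaystyle\frac{4\beta}{\pi}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\tanh\frac{(2k+1)\lambda}{2\beta}&\text{if }\beta\le\frac12,\\[3mm]\displaystyle\lambda\Big(\beta-\frac12\Big)+\frac2\pi\sum_{k\ge1}\frac{\sin(\pi k\beta)\tanh(k\lambda)}{k^2}&\text{if }\beta\ge\frac12.\end{cases}\tag{1}
$$

In particular $\gamma(\lambda,1)=\lambda/2$, so the exponent of [2] cannot be raised. Exact exponential rates have recently been found for real Gaussian random frames [13]. We are not aware of an earlier determination of the rate as a function of window decay and bandwidth.

Section II states the main result and reduces it to an extremal problem for matrices of rank two. Section III treats bands filling at most half of the spectrum. Section IV treats wider bands and constructs the adversarial examples. Section V turns to the Cauchy wavelet transform, for which [2, Remark 9] announces lower bounds without giving a rate.

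Throughout, $\lambda$ and $\beta$ are fixed, $L$ is large, and $|t|_L:=\operatorname{dist}(t,L\mathbb Z)$. The constants $c,C>0$ may change from line to line and depend only on the fixed parameters. We write $a\preceq b$ for $a\le L^Cb$.

### A. The discrete Gabor transform

Indices are taken modulo $L$, and $\hat{\mathbf x}(r):=\sum_\ell\mathbf x(\ell)e^{-2\pi i\ell r/L}$. As in [2], a window $\boldsymbol\phi\in\mathbb C^L$ produces the measurements

$$
M_{\boldsymbol\phi}[\mathbf x]:=|\mathcal V_{\boldsymbol\phi}[\mathbf x]|^2,\qquad \mathcal V_{\boldsymbol\phi}[\mathbf x](m,n):=\frac1{\sqrt L}\sum_{\ell=0}^{L-1}\mathbf x(\ell)\overline{\boldsymbol\phi(\ell-m)}e^{-2\pi i\ell n/L}.
$$

Expanding the square gives the standard ambiguity function relation (cf. [3, Lemma 2.2]).

**Lemma 1** *Let $A_{\boldsymbol\phi}(p,j):=\sum_\ell\overline{\boldsymbol\phi(\ell+p)}\boldsymbol\phi(\ell)e^{2\pi ij\ell/L}$. Then*

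$$
\sum_{m,n}M_{\boldsymbol\phi}[\mathbf x](m,n)e^{2\pi i(pn-jm)/L}=A_{\boldsymbol\phi}(p,j)\sum_\ell\mathbf x(\ell+p)\overline{\mathbf x(\ell)}e^{-2\pi ij\ell/L}.
$$

### B. Decay and bandwidth

**Definition 2** *A family of windows $\boldsymbol\phi_L\in\mathbb C^L$ decays at rate $\lambda$ if $|\boldsymbol\phi_L(\ell)|\le Ce^{-\lambda|\ell|_L}$ for all $\ell$ and $L$. We denote by $\mathcal B_{L,\beta}$ the space of signals $\mathbf x$ for which $\hat{\mathbf x}$ is supported in $\{0,\dots,\lceil\beta L\rceil-1\}$.*

This notion of decay includes the windows of [2, Theorem 7]. The position of the band is irrelevant, since modulating a signal only permutes its measurements.

**Example 3** Let $\boldsymbol\phi_L(\ell):=q^\ell$ for $0\le\ell<L$, where $q:=e^{-\lambda+i\pi/(2L)}$. This is a discrete version of the one-sided exponential, whose ambiguity function has no zeros [7]. We claim that

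$$
|A_{\boldsymbol\phi_L}(p,j)|\ge ce^{-\lambda|p|_L}\qquad\text{for all }p,j.\tag{2}
$$

With $\omega=e^{2\pi ij/L}$ and $0\le p<L$, two geometric sums give

$$
(1-|q|^2\omega)A_{\boldsymbol\phi_L}(p,j)=\bar q^{\,p}(1-q^L)+\omega^{-p}q^{L-p}(1-\bar q^{\,L}).
$$

If $p\ne L/2$, the moduli of the two terms differ by at least $ce^{-\lambda|p|_L}$. If $p=L/2$, the right-hand side is $w\pm\bar w$ with $w=e^{-\lambda L/2-i\pi/4}(1-q^L)$. Its modulus is then $(\sqrt2+o(1))e^{-\lambda L/2}$. This proves (2). For odd $L$, the real window with $q=e^{-\lambda}$ works as well.

### C. Exponentially decaying filters

Let $\mathcal G(w,w_0)$ be the Green function of the annulus $\mathbb A=\{e^{-\lambda}<|w|<e^\lambda\}$, with singularity $-\log|w-w_0|$. Separation of variables gives

$$
g(\xi):=\mathcal G(e^{2\pi i\xi},1)=\frac\lambda2+\sum_{k\ge1}\frac{\tanh(k\lambda)}k\cos(2\pi k\xi).
$$

The function $g$ is positive, even and $1$-periodic, with a logarithmic singularity at $0$. By reflection and the maximum principle, it decreases on $(0,1/2]$. Termwise integration shows that

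$$
\gamma(\lambda,\beta)=\frac\lambda2-2\int_{\beta/2}^{1-\beta/2}g\qquad\text{for }\beta\ge\tfrac12.\tag{3}
$$

For $Z\subset\{1,\dots,L-1\}$, put $S(Z):=\sum_{r\in Z}g(r/L)$. If $Z$ is an interval with endpoints $aL+O(1)$ and $bL+O(1)$, monotonicity gives

$$
S(Z)=L\int_a^bg+O(\log L).\tag{4}
$$

We call $\mathbf f\in\mathbb C^L$ a *filter stopping $Z$* if $|\mathbf f(\ell)|\le e^{-\lambda|\ell|_L}$ for all $\ell$ and $\hat{\mathbf f}=0$ on $Z$. The next lemma is the classical extremal property of Blaschke products, applied on $\mathbb A$.

**Lemma 4** *Every filter stopping $Z$ satisfies $|\hat{\mathbf f}(0)|\le Le^{-S(Z)}$. There is one with $|\hat{\mathbf f}(0)|\ge ce^{-S(Z)}$.*

**Proof** Put $w_r=e^{2\pi ir/L}$. The function $F(w)=\sum_{-L/2<\ell\le L/2}\mathbf f(\ell)w^{-\ell}$ is bounded by $L$ on $\mathbb A$ and vanishes at $w_r$ for $r\in Z$. Hence $\log|F|+\sum_{r\in Z}\mathcal G(\cdot,w_r)$ is subharmonic and at most $\log L$. Evaluating at $1$ gives the first claim.

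For the second, consider $\tau\log|w|-\sum_{r\in Z}\mathcal G(w,w_r)$. Choose $\tau\in[0,1)$ so that the period of its conjugate around the hole lies in $2\pi\mathbb Z$. The function then equals $\log|b|$ for a holomorphic $b(w)=\sum_{\ell\in\mathbb Z}b_\ell w^{-\ell}$ on $\mathbb A$. We have $|b|\le e^\lambda$, $|b(1)|=e^{-S(Z)}$, and $b(w_r)=0$ for $r\in Z$. Cauchy's estimate gives $|b_\ell|\le e^{\lambda-\lambda|\ell|}$, so $\mathbf f(\ell):=c\sum_{k\in\mathbb Z}b_{\ell+kL}$ has the required properties. □

## II. The exact rate of ill-conditionedness

**Definition 5 (Stability constant)** *Let $c_L(\beta)\in[0,\infty]$ be the least constant such that*

$$
\inf_{\alpha\in\mathbb R}\|\mathbf x-e^{i\alpha}\mathbf y\|_2\le c_L(\beta)\,\|M_{\boldsymbol\phi_L}[\mathbf x]-M_{\boldsymbol\phi_L}[\mathbf y]\|_{\mathrm F}
$$

*for all $\mathbf x,\mathbf y\in\mathcal B_{L,\beta}$ with $\|\mathbf x\|_2^2+\|\mathbf y\|_2^2=1$.*

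For $\beta=1$ this is [2, Definition 6] with a normalisation added. One is needed because the two sides scale differently.

Put $\tau=|(\mathbf x,\mathbf y)|$. The square of the left-hand side is $1-2\tau$, whereas $\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_{\mathrm F}^2$ lies between $(1-4\tau^2)/2$ and $1-4\tau^2$. So $c_L(\beta)$ is within a factor $\sqrt2$ of

$$
\sup_{\mathbf x,\mathbf y\in\mathcal B_{L,\beta}}\frac{\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_{\mathrm F}}{\|M_{\boldsymbol\phi_L}[\mathbf x]-M_{\boldsymbol\phi_L}[\mathbf y]\|_{\mathrm F}}.\tag{5}
$$

**Theorem 6 (Main Result)** *Let $\lambda>0$ and $0<\beta\le1$, and let $\gamma$ be given by (1).*

i. *For every family of windows decaying at rate $\lambda$, there is $C$ such that, for all large $L$,*
$$c_L(\beta)\ge L^{-C}e^{\gamma(\lambda,\beta)L}.$$

ii. *For every family satisfying (2), in particular for that of example 3, there is $C$ such that, for all large $L$,*
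$$c_L(\beta)\le L^{C}e^{\gamma(\lambda,\beta)L}.$$

**Remark 7 (The two regimes)** For $\lambda=1$ and $\beta=\frac14,\frac12,\frac34,1$, the exponents are approximately $0.280$, $0.432$, $0.482$ and $0.5$.

If $\beta\le1/2$, then $\gamma(\lambda,\beta)\to4\mathsf G\beta/\pi$ as $\lambda\to\infty$, where $\mathsf G$ is Catalan's constant. If $\beta>1/2$, then $\gamma(\lambda,\beta)=\lambda(\beta-\frac12)+O(1)$ is unbounded. The Gaussian windows of [2, Remark 5] decay at every rate, so their stability constants grow superexponentially for every $\beta>1/2$.

To prove the theorem, we expand matrices $K\in\mathbb C^{L\times L}$ as

$$
K(\ell,\ell')=\sum_{j,k}X_{jk}e^{2\pi i(j\ell-k\ell')/L}.\tag{6}
$$

**Definition 8** *The matrix $K$ has bandwidth $\beta$ if $X$ is supported in $I_1\times I_2$, where each $I_\nu$ consists of $\lceil\beta L\rceil$ cyclically consecutive frequencies. It is admissible if its rank is at most two and $|K(\ell,\ell')|\le e^{\lambda|\ell-\ell'|_L}$ for all $\ell,\ell'$.*

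We do not require $K$ to be Hermitian. Multiplying $K$ by characters in $\ell$ and $\ell'$ translates $I_1$ and $I_2$ independently and preserves admissibility.

**Proposition 9** *Every admissible matrix of bandwidth $\beta$ satisfies $\max_{j,k}|X_{jk}|\preceq e^{\gamma(\lambda,\beta)L}$.*

**Proposition 10** *There are $\mathbf u,\mathbf v\in\mathcal B_{L,\beta}$ such that $\mathbf u\mathbf v^*$ is admissible and $\|\mathbf u\|_2\|\mathbf v\|_2\succeq e^{\gamma(\lambda,\beta)L}$.*

**Proof of theorem 6** For part i, take $\mathbf u,\mathbf v$ from proposition 10, and multiply $\mathbf v$ by a phase so that $(\mathbf u,\mathbf v)$ is real. The signals $\mathbf x=\mathbf u+\mathbf v$ and $\mathbf y=\mathbf u-\mathbf v$ satisfy

$$
\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_{\mathrm F}=2\|\mathbf u\mathbf v^*+\mathbf v\mathbf u^*\|_{\mathrm F}\ge2\|\mathbf u\|_2\|\mathbf v\|_2.
$$

Their measurements at $(m,n)$ differ by at most

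$$
4|\mathcal V_{\boldsymbol\phi_L}[\mathbf u]|\,|\mathcal V_{\boldsymbol\phi_L}[\mathbf v]|\le\frac CL\sum_{\ell,\ell'}e^{\lambda(|\ell-\ell'|_L-|\ell-m|_L-|\ell'-m|_L)}\le CL.
$$

Now use (5).

For part ii, let $K=\mathbf x\mathbf x^*-\mathbf y\mathbf y^*$ and let $\epsilon$ be the denominator in (5). Lemma 1, (2) and Fourier inversion give $|K(\ell+p,\ell)|\le CL\epsilon\,e^{\lambda|p|_L}$. Thus either $K=0$ or $K/(CL\epsilon)$ is admissible. Proposition 9 yields $\|K\|_{\mathrm F}\preceq\epsilon\,e^{\gamma(\lambda,\beta)L}$. □

## III. Bands filling at most half of the spectrum

In this section, $\beta\le1/2$, $\sigma:=\pi\beta$ and $D:=\lceil\beta L\rceil-1<L/2$. The matrix $K$ has rank at most two, and $X$ is supported in $\{0,\dots,D\}^2$. Admissibility is assumed only where stated.

We extend $K$ to complex arguments by (6). For $t\in\mathbb R$ and $z=x+iy$, put

$$
H(t,z):=e^{-i\pi Dz/L}K\Big(t+\frac z2,\,t-\frac z2\Big)=\sum_{j,k=0}^DX_{jk}e^{2\pi i(j-k)t/L}e^{i\pi(j+k-D)z/L}.
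$$

Define

$$
E(z):=\max_t|H(t,z)|,\qquad\mu:=\sup_{y\in\mathbb R}E(iy)e^{-\pi D|y|/L},\qquad\eta:=\max_{0\le k\le2}\max_t|\partial_z^kH(t,0)|.
$$

The function $E$ has period $L$, because $H(t,z+L)=(-1)^DH(t+L/2,z)$.

### A. Two maximum principles

The rank condition is used only through the following lemma. The determinant identity in its proof is the classical Plücker relation.

**Lemma 11** *We have $\mu\le CL\eta$.*

**Proof** Since $X$ has rank at most two, there are polynomials $P_1,P_2,Q_1,Q_2$ with

$$
h(\zeta):=\sum_{j,k}X_{jk}\zeta^j\bar\zeta^k=P_1\overline{Q_1}+P_2\overline{Q_2}.
$$

At $\zeta=e^{(2\pi it-\pi y)/L}$ we have $h(\zeta)=e^{-\pi Dy/L}H(t,iy)$. By Bernstein's inequality in $t$, the derivatives of $h$ of order $k\le2$ are therefore at most $CL^k\eta$ on the unit circle.

Let $W_P=P_1P_2'-P_1'P_2$ and define $W_Q$ likewise. Multiplicativity of determinants gives

$$
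h\,\partial\bar\partial h-\partial h\,\bar\partial h=W_P\overline{W_Q}.
$$

So the polynomial $W_PW_Q$ is bounded by $B:=CL^2\eta^2$ on the circle, and hence in the disc. The same identity gives, in the disc,

$$
\partial\bar\partial|h|^2=|\partial h|^2+|\bar\partial h|^2+2\Re(\bar h\,\partial\bar\partial h)\ge(|\partial h|-|\bar\partial h|)^2-2B.
$$

Thus $|h|^2+2B|\zeta|^2$ is subharmonic, and $|h|^2\le\eta^2+2B$ in the disc. This covers $y\ge0$. For $y\le0$, replace $X_{jk}$ by $X_{D-j,D-k}$, which replaces $H(t,z)$ by $H(-t,-z)$. □

Next comes a weighted Bernstein–Walsh inequality in the spirit of [12]. For $\Lambda\in\{\lambda,\infty\}$, let $\chi_\Lambda$ map the unit disc conformally onto $\{|\Re w|<\Lambda,\ |\Im w|<\sigma\}$, with $\chi_\Lambda(0)=0$ and $\chi_\Lambda'(0)>0$. This map commutes with the reflections in both axes. On the strip $0\le x\le L$, define

$$
\Psi_\Lambda(x+iy):=\sigma|y|+\int_0^x\Re\chi_\Lambda\big(e^{i\pi(s+i|y|)/L}\big)\,ds.
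$$

This function is continuous, symmetric about $x=L/2$, and nondecreasing in $x$ on $[0,L/2]$.

**Lemma 12** *On the strip, $E\le\mu e^{\Psi_\infty}$. If $B\ge\mu$ and $E(x)\le Be^{\lambda|x|_L}$ for all real $x$, then also $E\le Be^{\Psi_\lambda}$.*

**Proof** For $y>0$,

$$
\Psi_\Lambda(z)=\sigma y+\Re\int_{i\infty}^z\chi_\Lambda(e^{i\pi w/L})\,dw,\qquad\partial_y\Psi_\Lambda(z)=\sigma-\Im\chi_\Lambda(e^{i\pi z/L}).\tag{7}
$$

So $\Psi_\Lambda$ is harmonic off the real axis. The points $e^{i\pi x/L}$ sent to the open top side of the rectangle are those with $x_0<x<L-x_0$, where $x_0=0$ if $\Lambda=\infty$. On this interval $\partial_y\Psi_\Lambda=0$, so $\Psi_\Lambda$ is harmonic across it.

On the edges of the strip, $\Psi_\Lambda=\sigma|y|$. For $\Lambda=\lambda$, the slits $[0,x_0]$ and $[L-x_0,L]$ correspond to the vertical sides, so $\Psi_\lambda=\lambda|x|_L$ there.

The function $\log|H(t,\cdot)|-\Psi_\Lambda$ is subharmonic and bounded above in the slit strip. On the boundary it is at most $\log\mu$ for $\Lambda=\infty$, and at most $\log B$ for $\Lambda=\lambda$. The Phragmén–Lindelöf principle completes the proof. □

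Explicitly, $\chi_\infty(\zeta)=2\beta\log\frac{1+\zeta}{1-\zeta}$. For $0<\arg\zeta\le\pi/2$, its real part is at most $\log\cot(\frac12\arg\zeta)\le\log(2/\arg\zeta)$. Integration and periodicity give

$$
E(x+iy)\le\mu\,e^{\pi|y|/2}\,(2L/|x|)^{|x|}\qquad\text{for }|x|\le L/2.\tag{8}
$$

Since $\int_0^{\pi/4}\log\cot=\mathsf G$, we also have $\Psi_\infty(L/2)=4\mathsf G\beta L/\pi$.

### B. Leaving the grid

The next proof adapts the interpolation argument behind Cartwright's theorem [4, Chapter 10].

**Lemma 13** *If $K$ is admissible, then $\mu\preceq1$ and $|K(s,t)|\preceq e^{\lambda|s-t|_L}$ for all real $s,t$.*

**Proof** For an integer $p$, the trigonometric polynomial $t\mapsto K(t+p,t)$ has $2D+1\le L$ consecutive frequencies. Its coefficients are bounded by its maximum on $\mathbb Z$, so

$$
E(p)\le Le^{\lambda|p|_L}.\tag{9}
$$

Let $F$ be holomorphic for $x>0$, with $F(z)=O(e^{-cx+3\pi|y|/4})$ for $x\ge1/2$. For $\Re w\ge1$, the residue theorem gives

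$$
F(w)=\sum_{p\ge1}F(p)\frac{\sin\pi(w-p)}{\pi(w-p)}+\frac{\sin\pi w}{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}\frac{F(z)\,dz}{(w-z)\sin\pi z}.
$$

Consequently,

$$
|F(w)|\le Ce^{\pi|\Im w|}\|F\|_*,\qquad\|F\|_*:=\sum_{p\ge1}|F(p)|+\sup_y|F(\tfrac12+iy)|e^{-3\pi|y|/4}.\tag{10}
$$

We first bound $\mu$. Let $R=\lceil3\log L\rceil+\frac12$, $T=e^2R$ and $J(z)=(T/z)^{z/2}$. With $\vartheta=\arg z$,

$$
|J(z)|=(T/|z|)^{x/2}e^{y\vartheta/2},\qquad0\le y\vartheta\le\pi|y|/2.
$$

So (10) applies to $F(z)=H(t,\pm z)J(z)$. The inequality $u\le e^u$ gives

$$
e^{\lambda p}J(p)=2^{-p}(4e^{2\lambda}T/p)^{p/2}\le2^{-p}\exp(2e^{2\lambda}T)\le2^{-p}L^C.
$$

Together with (8) and (9), this shows that $\|F\|_*\le L^C+L\mu$.

On the line $x=R$, convexity of the tangent gives $R\log\sec\vartheta\le\frac12R\vartheta\tan\vartheta=\frac12y\vartheta$. Hence $|J(z)|^{-1}\le e^{-R}e^{-y\vartheta/4}$ there. On this line we also have $\int e^{-y\vartheta/4}dy\le CR$ and $|\sin\pi z|=\cosh\pi y$. It follows from (10) that

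$$
\int_{x=\pm R}\frac{|H(t,z)|}{|\sin\pi z|}\,dy\le CRe^{-R}(L^C+L\mu)\le L^C+C\mu L^{-2}\log L.
$$

For $|w|\le1$, apply the residue theorem to $H(t,z)/((z-w)\sin\pi z)$ in the strip $|x|<R$. By (9), the integers in that strip contribute at most $L^C$. We obtain

$$
E(w)\le L^C+C\mu L^{-2}\log L.
$$

By Cauchy's estimates, $\eta$ obeys a bound of the same form. Lemma 11 now gives $\mu\le L^C+C\mu L^{-1}\log L$. As $\mu$ is finite, $\mu\preceq1$.

Finally, take $F(z)=H(t,\pm z)e^{-\lambda z}$. By (8) and (9), $\|F\|_*\preceq1$, so (10) gives $E(\pm x)\preceq e^{\lambda x}$ for $x\ge1$. The range $|x|\le1$ is covered by (8), and periodicity finishes the proof. □

### C. The Fourier coefficients

The following lemma proves proposition 9 for $\beta\le1/2$. Its second assertion is needed for wider bands.

**Lemma 14** *Let $K$ be admissible of bandwidth $\beta\le1/2$, with the bands in any position. Then $\max|X_{jk}|\preceq e^{\gamma(\lambda,\beta)L}$. If $\beta=1/2$ and both bands have the same complement $Y\subset\{1,\dots,L-1\}$, then*

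$$
|X_{00}|\preceq e^{\lambda L/2-2S(Y)}.
$$

**Proof** Translate both bands to $\{0,\dots,D\}$. Lemmas 12 and 13 give $E(x\pm iy)\preceq e^{\Psi_\lambda(L/2+iy)}$ for all real $x$ and all $y\ge0$. Put $\omega=\pi(j+k-D)/L$, so that $|\omega|<\sigma$. Taking a Fourier coefficient of $H$ in $(t,x)$, we find

$$
|X_{jk}|\preceq\exp\big(\Psi_\lambda(L/2+iy)-|\omega|y\big).
$$

Let $\rho(v):=-\log|\chi_\lambda^{-1}(iv)|$ be the Green function of the rectangle with pole $0$, evaluated at $iv$. The function $v(y):=\Im\chi_\lambda(ie^{-\pi y/L})$ decreases from $\sigma$ to $0$, and its inverse is $L\rho/\pi$. By (7) and Fubini's theorem,

$$
\Psi_\lambda(L/2+iy)=\sigma y+\int_y^\infty v(s)\,ds=(\sigma-v(y))\,y+\frac L\pi\int_0^{v(y)}\rho.
$$

Choosing $y$ with $v(y)=\sigma-|\omega|$ yields

$$
|X_{jk}|\preceq\exp\Big(\frac L\pi\int_0^{\sigma-|\omega|}\rho\Big).\tag{11}
$$

Suppose that $\beta=1/2$. The exponential maps the rectangle onto the right half of $\mathbb A$, whose Green function with pole $1$ is $\mathcal G(\cdot,1)-\mathcal G(\cdot,-1)$. Hence $\rho(2\pi\xi)=g(\xi)-g(\xi+\frac12)$. Since $\int_0^{1/2}g=\lambda/4$,

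$$
\frac1\pi\int_0^{2\pi b}\rho=\frac\lambda2-2\int_b^{b+1/2}g\qquad\text{for }0\le b\le\tfrac14.\tag{12}
$$

For $b=1/4$ this equals $\gamma(\lambda,\frac12)$ by (3).

For general $\beta\le1/2$, the rectangle is $2\beta$ times the one belonging to the parameters $(\lambda/(2\beta),\frac12)$. Therefore

$$
\frac1\pi\int_0^\sigma\rho=2\beta\,\gamma\Big(\frac{\lambda}{2\beta},\frac12\Big)=\gamma(\lambda,\beta),
$$

and (11) gives the first assertion.

In the second assertion, the translation moves $X_{00}$ to a diagonal entry $X_{jj}$, and $Y=\{D-j+1,\dots,L-j-1\}$. Here $\sigma-|\omega|=2\pi b$ with $bL=\min\{j,D-j\}+O(1)$. Either $Y$ or $L-Y$ has endpoints $bL+O(1)$ and $(b+\frac12)L+O(1)$. The claim follows from (4), (11) and (12). □

## IV. Wider bands and adversarial examples

For $\beta>1/2$, aliasing invalidates (9). We therefore filter $K$ down to half of the spectrum, using filters adapted to the coefficient being estimated.

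**Proof of proposition 9 for $\beta>1/2$** By translation, it suffices to bound $X_{00}$ when $0\in I_1\cap I_2$. The complements $Z_1,Z_2$ of the bands are then intervals in $\{1,\dots,L-1\}$ with $d:=L-\lceil\beta L\rceil$ elements each.

Let $S_{\min}$ be the least value of $S$ on sets with $d$ elements. By monotonicity of $g$, it is attained on a central interval. In view of (3) and (4), we have to show that

$$
|X_{00}|\preceq e^{\lambda L/2-2S_{\min}}.\tag{13}
$$

Put $d_0=\lfloor L/2\rfloor\ge d$. For $\nu=1,2$, let $Y_\nu\supset Z_\nu$ be an interval in $\{1,\dots,L-1\}$ with $d_0$ elements, to be chosen below. Let $\mathbf f_\nu$ be the filter stopping $Y_\nu\setminus Z_\nu$ constructed in lemma 4, and set

$$
K'(\ell,\ell'):=\frac1{L^2}\sum_{p,p'}\mathbf f_1(p)\overline{\mathbf f_2(p')}K(\ell-p,\ell'-p').
$$

This operation does not increase the rank, and the triangle inequality for $|\cdot|_L$ shows that $K'$ is admissible. Its coefficients are $X'_{jk}=L^{-2}\hat{\mathbf f}_1(j)\overline{\hat{\mathbf f}_2(k)}X_{jk}$. So $K'$ has bandwidth $1/2$, its bands have complements $Y_1$ and $Y_2$, and

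$$
|X_{00}|\preceq|X'_{00}|\,e^{S(Y_1\setminus Z_1)+S(Y_2\setminus Z_2)}.\tag{14}
$$

We distinguish three cases, which cover all possibilities.

*Case 1: $Z_1\cap Z_2=\emptyset$.* Here no filtering is needed. Consider

$$
a(p):=\frac1L\sum_\ell K(\ell+p,\ell)=\sum_rX_{rr}e^{2\pi irp/L}.
$$

We have $|a(p)|\le e^{\lambda|p|_L}$ and $|p+d_0|_L\le(L+1)/2-|p|_L$. Thus $p\mapsto e^{-\lambda(L+1)/2}a(p+d_0)$ is a filter stopping $Z_1\cup Z_2$. Lemma 4 gives

$$
|X_{00}|\le e^{\lambda(L+1)/2-S(Z_1)-S(Z_2)},
$$

which implies (13).

*Case 2: $Z_1\cap Z_2\neq\emptyset$ and $2d\le d_0$.* The union $Z_1\cup Z_2$ is an interval with at most $d_0$ elements, so we can take $Y_1=Y_2=Y$. The second assertion of lemma 14 gives $|X'_{00}|\preceq e^{\lambda L/2-2S(Y)}$. By (14), $|X_{00}|\preceq e^{\lambda L/2-S(Z_1)-S(Z_2)}$, and (13) follows.

*Case 3: $2d>d_0$.* Let $Y_0$ be a central interval with $d_0$ elements. At most $\lceil d_0/2\rceil\le d$ elements of $\{1,\dots,L-1\}$ lie on either side of it.

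If $Z_\nu\subset Y_0$, take $Y_\nu=Y_0$. If $Z_\nu$ starts to the left of $Y_0$, let $Y_\nu$ have the same left endpoint as $Z_\nu$. If it ends to the right of $Y_0$, let $Y_\nu$ have the same right endpoint. In each case $Y_\nu\setminus Z_\nu$ is a subset of $Y_0$ that omits exactly $d$ of its elements. Hence

$$
S(Y_\nu\setminus Z_\nu)\le S(Y_0)-S_{\min}.
$$

The first assertion of lemma 14, with (3) and (4), gives $|X'_{00}|\preceq e^{\lambda L/2-2S(Y_0)}$. Now (14) implies (13). □

The adversarial examples are the two spikes of [2], passed through the filter of lemma 4. For narrow bands they are then resampled.

**Proof of proposition 10** Let first $\beta\ge1/2$. Let $Z\subset\{1,\dots,L-1\}$ be a central interval with $L-\lceil\beta L\rceil$ elements, and let $\mathbf f$ be the filter stopping $Z$ constructed in lemma 4. With $d_0=\lfloor L/2\rfloor$, put

$$
\mathbf u(\ell):=\mathbf f(\ell),\qquad\mathbf v(\ell):=e^{\lambda d_0}\mathbf f(\ell-d_0).
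$$

Since $d_0\le|\ell|_L+|\ell-\ell'|_L+|\ell'-d_0|_L$, the matrix $\mathbf u\mathbf v^*$ is admissible. By (3) and (4),

$$
\|\mathbf u\|_2\|\mathbf v\|_2\ge L^{-1}e^{\lambda d_0}|\hat{\mathbf f}(0)|^2\succeq e^{\gamma(\lambda,\beta)L}.
$$

A modulation moves both signals into $\mathcal B_{L,\beta}$.

Now let $\beta<1/2$. Carry out the same construction with length $L'=2\lfloor\beta L\rfloor$, decay rate $\lambda'=\lambda/(2\beta)$ and bandwidth $1/2$. The resulting signals are samples of $L'$-periodic trigonometric polynomials $u,v$ with frequencies $0,\dots,L'/2-1$. By lemma 13,

$$
|u(s)v(t)|\preceq e^{\lambda'|s-t|_{L'}}\qquad\text{for all real }s,t.
$$

Put $\mathbf u(\ell):=u(\ell L'/L)$ and $\mathbf v(\ell):=v(\ell L'/L)$. These signals belong to $\mathcal B_{L,\beta}$. Since $\lambda'L'/L\le\lambda$, they satisfy $|\mathbf u(\ell)\mathbf v(\ell')|\preceq e^{\lambda|\ell-\ell'|_L}$. By Parseval's identity, resampling has not decreased the norms, and

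$$
\gamma(\lambda',\tfrac12)L'=\gamma(\lambda,\beta)L+O(1).
$$

It remains to divide $\mathbf u$ by a power of $L$. □

## V. On the Cauchy wavelet transform

Fix $a>1$ and $\kappa>0$, and let $L$ be even. Consider the analytic signals of mean zero, that is, those with $\hat{\mathbf x}$ supported in $\{1,\dots,L/2\}$. Their discrete Cauchy wavelet transform [10, Section 2.3] is

$$
\mathcal W[\mathbf x](s,\ell):=\frac1L\sum_{k=1}^{L/2}\hat{\mathbf x}(k)(a^sk)^\kappa e^{-a^sk}e^{2\pi ik\ell/L},\qquad s\in\mathbb Z,\ 0\le\ell<L.
$$

Mallat and Waldspurger showed that $|\mathcal W[\mathbf x]|$ determines $\mathbf x$ up to global phase [10, Theorem 2.6]. Let $c_L^{\mathcal W}$ be the constant of definition 5 for these signals and the measurements $|\mathcal W[\mathbf x]|^2$, in the $\ell^2$ norm over all $(s,\ell)$. Cauchy wavelets decay only polynomially, so the analogy with [2, Theorem 8] suggests a polynomial lower bound. The growth is in fact exponential.

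**Theorem 15** *For all $a>1$ and $\kappa>0$, as $L\to\infty$ through even integers,*

$$
(c_L^{\mathcal W})^{1/L}\longrightarrow e^{2\mathsf G/\pi}=1.7916\ldots
$$

The limit is Boyd's constant from the sharp inequality for the norms of two polynomial factors [5].

**Proof** Let $P(\zeta)=L^{-1}\sum_kk^\kappa\hat{\mathbf x}(k)\zeta^{k-1}$, and define $Q$ from $\mathbf y$ in the same way. Write

$$
h=|P|^2-|Q|^2=\sum_{j,k}X_{jk}\zeta^j\bar\zeta^k.
$$

We are in the setting of section III with $\beta=1/2$. The norms $\|X\|_{\mathrm F}$ and $\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_{\mathrm F}$ agree up to powers of $L$, and

$$
|\mathcal W[\mathbf x](s,\ell)|^2-|\mathcal W[\mathbf y](s,\ell)|^2=a^{2\kappa s}e^{-2a^s}\,h\big(e^{-a^s+2\pi i\ell/L}\big).\tag{15}
$$

Let $\epsilon$ be the $\ell^2$ norm of (15).

For the lower bound, fix $\lambda$. Let $U,V$ be the polynomials of degree less than $L/2$ whose values at the $L$th roots of unity are the signals of proposition 10, with $(\mathbf u,\mathbf v)$ made real. By lemma 13, $|UV|\preceq1$ on the unit circle, and hence in the disc. Choose $P=U+V$ and $Q=U-V$. Then $|h|\le4|UV|$, and the weights in (15) are square summable, so $\epsilon\preceq1$. As in the proof of theorem 6, $\|X\|_{\mathrm F}\succeq e^{\gamma(\lambda,1/2)L}$. Letting first $L$ and then $\lambda$ tend to infinity gives the lower bound.

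For the upper bound, choose three consecutive scales $a^s$ comparable to $L^{-4}$. The numbers $y_s=La^s/\pi$ and their mutual distances are comparable to $L^{-3}$. By (15) and the argument for (9), $E(iy_s)\preceq\epsilon$.

By (8), $E\le CL\mu$ on the unit disc. So at the three points $iy_s$, the quadratic Taylor polynomial of $H(t,\cdot)$ is at most $L^C\epsilon+CL^{-8}\mu$ in modulus. Lagrange interpolation gives

$$
\eta\le L^C\epsilon+CL^{-2}\mu.
$$

Lemma 11 now yields $\mu\preceq\epsilon$. By lemma 12, $|X_{jk}|\le\mu e^{\Psi_\infty(L/2)}\preceq\epsilon\,e^{2\mathsf GL/\pi}$. □
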